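\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\def\dbE{\mathbb{E}}
\def\dbH{\mathbb{H}}
\def\dbP{\mathbb{P}}
\def\dbR{\mathbb{R}}
\def\dbU{\mathbb{U}}
\def\dbV{\mathbb{V}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\a{\alpha}
\def\d{\delta}
\def\e{\varepsilon}
\def\th{\theta}
\def\G{\Gamma}
\def\pa{\partial}
\def\cd{\cdot}
\def\ul{\underline}
\def\no{\noindent}
\def\ms{\medskip}
\def\dist{{\rm dist}}
\def\qed{\hfill\vrule width.25cm height.25cm depth0cm\medskip}
\def\proof{\noindent{\bf Proof\quad}}

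\begin{document}

\title{\bf Regularity of Set Values of Dynamic Nonzero Sum Games with Drift Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value function of a drift control problem with nondegenerate noise has two Sobolev derivatives in the state. We prove that the same holds for the set value of an $N$-player game, that is, for the set of all limits of payoffs of approximate Nash equilibria in path dependent controls. The players control the drift of a Brownian motion, the data are bounded and uniformly continuous, and the set valued Hamiltonian is nonempty but may be discontinuous. The set value is then convex. Before the terminal time it is Lipschitz continuous in the state, and its support function belongs to $W^{1,2}_{\ell,loc}$ in every direction, for every $\ell<\infty$. The support function also has a second order expansion almost everywhere, jointly in time, state and direction. It satisfies two HJB inequalities almost everywhere, and the set value is the largest map with this regularity and terminal value that satisfies them. The inequalities become one equation when the Hamiltonian is continuous in the gradient variable. Examples show that $\ell=\infty$ is not allowed, that both inequalities can be strict, and that differentiability in the state fails if only Markovian equilibria are counted.
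\end{abstract}

\bigskip
\no{\bf Keywords.} Nonzero sum games, Set values, Set valued Hamiltonian, Regularity, Strong solutions

\bigskip
\no{\it 2020 AMS Mathematics subject classification:} 91A15, 49L12, 35B65, 60H10

\vfill\eject
\section{Introduction}
\label{sect-introduction}

A nonzero sum stochastic differential game usually has many equilibria in the sense of Nash \cite{Nash}, and their payoffs differ. Feinstein-Rudloff-Zhang \cite{FRZ} therefore replaced the value function by the set value $\dbV(t,x)\subset\dbR^N$, which collects the limits of payoffs of approximate equilibria, and they proved a dynamic programming principle for it. Qiao-Zhang \cite{QZ} introduced its infinitesimal counterpart, the set valued Hamiltonian $\dbH$, and represented $\dbV$ by backward SDEs when $\dbH$ is continuous. The aim behind these works is to treat $\dbV$ as one treats a value function, namely as the solution of a PDE.

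For this one needs derivatives of $\dbV$, and there is good reason to doubt that they exist. Equilibria appear and disappear under small changes of a game. Thus $\dbH$ is in general only upper semicontinuous, even for smooth data, and $\dbV$ is discontinuous with respect to the data. The regularity result of \cite{FRZ} concerns values of $\e$-equilibria, with $\e$ sent to zero last, and for $\dbV$ itself it gives upper semicontinuity. The theory of set valued HJB equations of \.I\c{s}eri-Zhang \cite{IZ} takes the smoothness of the set value as an assumption. In this paper we show that, as a function of time and state, the set value of a game has the same Sobolev regularity as the value function of a control problem.

We work in the model of \cite{QZ}. The players control the drift of a Brownian motion, the data are bounded and uniformly continuous, and $\dbH$ is nonempty. We do not assume that $\dbH$ is continuous, or that $\dbV$ has interior points.

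Our main result is Theorem \ref{thm-regularity}. The set value is convex, and its support function $V(t,x,p)=\max_{y\in\dbV(t,x)}p\cd y$ satisfies, for every $p$,
\[
|\pa_xV|+\Big|\pa_tV+\frac12\Delta_xV\Big|\le \frac{C|p|}{\sqrt{T-t}},
\]
where $C$ depends only on the bound of the data, the horizon and the dimension of the state. For instance, the best total equilibrium payoff and the worst equilibrium payoff of each player are continuously differentiable in the state for $t<T$, with second derivatives locally in every $L^\ell$, $\ell<\infty$. Moreover the mixed derivative $\pa_{px}V$ is locally square integrable, and $V$ has a second order expansion at almost every $(t,x,p)$. One geometric consequence is that the affine hull of the set value cannot rotate as the state varies in a connected open set on which its dimension is constant.

We next use these derivatives to write a PDE pointwise. By Theorem \ref{thm-HJB}, if $\dbH(t,x,z)$ is continuous in $z$, then almost everywhere
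\begin{equation}
\label{HJB}
\pa_tV+\frac12\Delta_xV+\sup_{q\in\dbR^{N\times d}}\Big\{H\big(t,x,\pa_{px}V+\pa_{pp}V\,q,\,p\big)-\frac12\,q\cd\pa_{pp}V\,q\Big\}=0,
\end{equation}
where $H$ is the support function of $\dbH$. For an arbitrary nonempty $\dbH$ the equation is replaced by two inequalities, one with $H$ and one with its lower semicontinuous envelope in $z$. In both cases the set value is characterized as the largest regular solution with the given terminal value. Without the continuity in $z$, both inequalities can be strict and the solution need not be unique.

The reason for the regularity is that all players face the same drift. Over a short period, a weighted sum of their payoffs is an expectation under a single measure close to the reference one, whatever the incentive constraints are. Equilibrium continuation values lie in the set value. Conversely, every measurable choice of continuation values in the set value is supported by approximate equilibria. These facts give a two sided estimate for the scalar function $V(\cd,\cd,p)$ in which neither $\dbH$ nor the other directions appear. Both ingredients matter. We show by examples that differentiability fails for general controlled multidimensional BSDEs, and that it fails for the values of Markovian equilibria. In particular, it does not come from the estimates for individual Markovian equilibria, such as those constructed in Bensoussan-Frehse \cite{BF} and Hamad\`ene-Lepeltier-Peng \cite{HLP}.

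We claim no novelty for the form of \eqref{HJB}. It is a curvature equation of the type studied in Soner-Touzi \cite{ST} and in \cite{IZ}, written in terms of the normal direction. The paper \cite{IZ} also obtains convexity and uniform continuity of set values of multivariate control problems. The principle that the equilibrium payoffs form the largest self generating set is due to Abreu-Pearce-Stacchetti \cite{APS}. For two player repeated games with Brownian signals, Sannikov \cite{Sannikov} described the boundary of this set by an ODE under identifiability conditions. See also Staudigl \cite{Staudigl} for a viscosity approach, Bernard \cite{Bernard} for finitely many states, and Bohren \cite{Bohren} for a diffusion state with one large player. To our knowledge, an unpublished manuscript of Faingold-Sannikov \cite{FS}, which we have not been able to consult, derives an elliptic equation for support functions in discounted games with a diffusion state. Our contribution is the regularity theorem and the resulting theory of almost everywhere solutions.

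The model and two one step constructions are presented in \S\ref{sect-setvalue}. We prove the regularity theorem in \S\ref{sect-regularity} and study the equation in \S\ref{sect-HJB}. The examples are collected in \S\ref{sect-examples}, and Appendix \ref{sect-appendix} contains the proofs of some technical results.

\section{Set values and their support functions}
\label{sect-setvalue}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\dbP)$. For the game starting from $(t,x)\in[0,T]\times\dbR^d$, the state is $X_s:=x+B_s-B_t$, $t\le s\le T$, and all processes are progressively measurable with respect to the augmented filtration of $X$. Player $i$ chooses a process $\a^i$ with values in a nonempty Borel subset $A_i$ of a Euclidean space, possibly finite. Thus controls may depend on the whole past of $X$. Set $A:=A_1\times\cdots\times A_N$. The data are
\[
(b,f):[0,T]\times\dbR^d\times A\to\dbR^d\times\dbR^N,\qquad g:\dbR^d\to\dbR^N.
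\]

\begin{assum}
\label{assum-standing}
The functions $b,f,g$ are uniformly continuous, and $|b|,|f|,|g|\le C_0$.
\end{assum}

For a control $\a=(\a^1,\dots,\a^N)$, let $M^\a$ be the stochastic exponential of $\int_t^\cd b(s,X_s,\a_s)\cd dB_s$. The payoff vector is
\[
J(t,x,\a):=\dbE\Big[M^\a_T\Big(g(X_T)+\int_t^Tf(s,X_s,\a_s)ds\Big)\Big].
\]
We call $\a$ an $\e$-equilibrium if no player $i$ can raise $J_i$ by more than $\e$ by changing $\a^i$. As in \cite{FRZ,QZ}, the set value is
\[
\dbV(t,x):=\Big\{\lim_{n\to\infty}J(t,x,\a^n):\ \a^n\mbox{ is an $\e_n$-equilibrium},\ \e_n\to0\Big\}.
\]
In particular $\dbV(T,x)=\{g(x)\}$.

We turn to the Hamiltonian. For matrices we write $q\cd z:={\rm tr}(q^\top z)$ and $|z|^2:=z\cd z$. For $\th=(t,x,z)$ with $z\in\dbR^{N\times d}$, and for $a\in A$, define
\[
h(\th,a):=f(t,x,a)+z\,b(t,x,a),\qquad r_i(\th,a):=\sup_{\tilde a_i\in A_i}h_i\big(\th,(a^{-i},\tilde a_i)\big)-h_i(\th,a),
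\]
and $r:=\sum_ir_i\ge0$. Thus $r$ is the total gain from deviating in the static game $h(\th,\cd)$. The set valued Hamiltonian of \cite{QZ} is
\[
\dbH(\th):=\Big\{\lim_{n\to\infty}h(\th,a_n):\ r(\th,a_n)\to0\Big\}.
\]

\begin{assum}
\label{assum-H}
$\dbH(\th)\ne\emptyset$ for every $\th$.
\end{assum}

This is the nonzero sum version of the Isaacs condition. By Nash's theorem it holds for the mixed extension of any game with finitely many actions. Assumptions \ref{assum-standing} and \ref{assum-H} are in force throughout the paper. We introduce the support functions
\[
V(t,x,p):=\sup_{y\in\dbV(t,x)}p\cd y,\qquad H(\th,p):=\sup_{\eta\in\dbH(\th)}p\cd\eta,\qquad p\in\dbR^N.
\]

We write $C$ for a generic constant, $\rho$ for a generic modulus of continuity, and $\dist$ both for the distance to a set and for the Hausdorff distance. Clearly $|h|\le C_0(1+|z|)$, $r\le C(1+|z|)$, and
\begin{equation}
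\label{hreg}
|(h,r)(\th,a)-(h,r)(\th',a')|\le C|z-z'|+(1+|z|)\,\rho\big(|t-t'|+|x-x'|+|a-a'|\big).
\end{equation}
Consequently
\begin{equation}
\label{closed}
\th_n\to\th,\quad r(\th_n,a_n)\to0,\quad h(\th_n,a_n)\to\eta\qquad\Longrightarrow\qquad\eta\in\dbH(\th).
\end{equation}
So $\dbH$ has a closed graph and compact values, and $H$ is upper semicontinuous.

Let $S_\d\varphi(x):=\dbE[\varphi(x+B_\d)]$ be the heat semigroup. For functions of $(t,x,y)$ with $y\in\dbR^N$, denote
\[
\cL\varphi:=\pa_t\varphi+\frac12\Delta_x\varphi,\qquad \cL^z\varphi:=\cL\varphi+z\cd\pa_{yx}\varphi+\frac12\,z\cd\pa_{yy}\varphi\,z,
\]
where $\pa_{yx}\varphi\in\dbR^{N\times d}$. We use the same notation for functions of $(t,x,p)$. As usual, $W^{1,2}_\ell$ is the space of $u(t,x)$ with $u,\pa_tu,\pa_xu,\pa_{xx}u\in L^\ell$. We recall the interior estimate for the heat operator, see e.g.\ \cite{Krylov08}. If $u\in L^1(Q)$ and $\cL u\in L^\infty(Q)$ in the sense of distributions, and $Q'\subset\subset Q$ are cylinders, then
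\begin{equation}
\label{interior}
\|u\|_{W^{1,2}_\ell(Q')}\le C\big[\|u\|_{L^1(Q)}+\|\cL u\|_{L^\infty(Q)}\big],\qquad 1<\ell<\infty.
\end{equation}
By Sobolev embedding, the right side also controls the parabolic H\"older norms of $u$ and $\pa_xu$ of any order $\beta<1$. We may extend the data to $t<0$ by their values at $t=0$, so such estimates will hold up to $t=0$.

Payoffs are described by the equation
\begin{equation}
\label{BSDE}
dY_\tau=-h(\tau,X_\tau,Z_\tau,\a_\tau)d\tau+Z_\tau dB_\tau.
\end{equation}
By linear BSDE theory (see \cite{Zhang}), square integrable solutions on $[t,s]$ satisfy
\begin{equation}
\label{linear}
Y_t=\dbE\Big[M^\a_s\Big(Y_s+\int_t^sf(\tau,X_\tau,\a_\tau)d\tau\Big)\Big],\qquad \dbE\int_t^s|Z_\tau|^2d\tau\le C\big(1+\dbE|Y_s|^2\big).
\end{equation}
Let $(Y^\a,Z^\a)$ be the solution with $Y^\a_T=g(X_T)$. Then $Y^\a_t=J(t,x,\a)$ and $|Y^\a|\le C_0(1+T)$. The following lemma is implicit in the proof of \cite[Theorem 3.3]{QZ}.

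\begin{lem}
\label{lem-regret}
Set $R(\a):=\dbE\int_t^Tr(s,X_s,Z^\a_s,\a_s)ds$. Then $\a$ is an equilibrium if and only if $R(\a)=0$. Moreover, $y\in\dbV(t,x)$ if and only if $Y^{\a^n}_t\to y$ and $R(\a^n)\to0$ for some controls $\a^n$.
\end{lem}
\proof The best payoff of player $i$ against $\a^{-i}$ is the initial value of the scalar BSDE with driver $h_i+r_i$, see \cite[Remark 2.4]{QZ}. This driver depends on $z$ only through its $i$-th row and is $C_0$-Lipschitz. By linearization, the largest gain of player $i$ equals $\dbE[M\xi]$, where $\xi:=\int_t^Tr_i(s,X_s,Z^\a_s,\a_s)ds$ and $M$ is the Girsanov density of a drift bounded by $C_0$. The second moment of $\xi$ and all moments of $M^{\pm1}$ are bounded uniformly in $\a$. Hence
\[
(\dbE[M\xi])^2\le\dbE[\xi]\,\dbE[M^2\xi]\le C\dbE[\xi],\qquad(\dbE[\xi])^2\le\dbE[M\xi]\,\dbE[M^{-1}\xi]\le C\dbE[M\xi],
\]
and both claims follow.
\qed

As in the duality approach of \cite{FRZ}, we represent $\dbV$ as the zero set of an ordinary value function. Given $y\in\dbR^N$, a control $\a$ and a square integrable $Z$, solve \eqref{BSDE} forward from $Y_t=y$, and define
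\[
W(t,x,y):=\inf_{\a,Z}\dbE\Big[|Y_T-g(X_T)|^2+\int_t^Tr(s,X_s,Z_s,\a_s)ds\Big].
\]
The proof of the next result uses standard arguments and is given in the Appendix.

\begin{prop}
\label{prop-W}
(i) $0\le W\le C(1+|y|^2)$, and $W$ is uniformly continuous on $[0,T]\times\dbR^d\times K$ for each bounded $K\subset\dbR^N$.

\no(ii) For $t\le s\le T$,
\begin{equation}
\label{DPP}
W(t,x,y)=\inf_{\a,Z}\dbE\Big[W(s,X_s,Y_s)+\int_t^sr(\tau,X_\tau,Z_\tau,\a_\tau)d\tau\Big].
\end{equation}

\no(iii) $W$ is convex in $y$. For each fixed $(z,a)$, in the sense of distributions,
\begin{equation}
\label{Wineq}
\cL^zW-h(t,x,z,a)\cd\pa_yW+r(t,x,z,a)\ge0.
\end{equation}

\no(iv) $\dbV(t,x)=\{y:W(t,x,y)=0\}$.
\end{prop}

Thus $\dbV$ has a closed graph and compact convex values, and $V$ is upper semicontinuous. The next proposition is the form of dynamic programming that we shall use.

\begin{prop}
\label{prop-step}
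The set value is nonempty everywhere. Moreover, let $0\le t<s\le T$ and $x\in\dbR^d$.

\no(i) For every $y\in\dbV(t,x)$ there are controls $\a^n$ such that
\[
Y^{\a^n}_t\to y,\qquad R(\a^n)\to0,\qquad\dbE\big[\dist^2\big(Y^{\a^n}_s,\dbV(s,X_s)\big)\big]\to0.
\]

\no(ii) Let $p\in\dbR^N$, and let $\gamma$ be a Borel selector of $\dbV(s,\cd)$. There are controls $\a^n$ and processes $\tilde Z^n$ with the following properties. If $(Y^n,Z^n)$ solves \eqref{BSDE} on $[t,s]$ with control $\a^n$ and $Y^n_s=\gamma(X_s)$, then $Y^n_t$ converges to a point of $\dbV(t,x)$, and
\begin{equation}
\label{backward}
\dbE\int_t^s|Z^n_\tau-\tilde Z^n_\tau|d\tau\to0,\qquad p\cd h(\tau,X_\tau,\tilde Z^n_\tau,\a^n_\tau)\ge H(\tau,X_\tau,\tilde Z^n_\tau,p)-\frac1n.
\end{equation}
\end{prop}
\proof We first prove (ii). Fix a dense sequence in $A$. Let ${\bf a}_n(\th)$ be its first element $a$ such that $r(\th,a)<\frac1n$ and $p\cd h(\th,a)>H(\th,p)-\frac1n$. Such an element exists by Assumption \ref{assum-H} and \eqref{hreg}, and ${\bf a}_n$ is Borel.

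For a Borel function $a:[t,s]\times\dbR^d\to A$, consider the linear equation
\[
u(\tau,\cd)=S_{s-\tau}\gamma+\int_\tau^sS_{\sigma-\tau}\big[h\big(\sigma,\cd,\pa_xu(\sigma,\cd),a(\sigma,\cd)\big)\big]d\sigma.
\]
Since $\|\pa_xS_\d\varphi\|_\infty\le C\d^{-1/2}\|\varphi\|_\infty$, Picard iteration gives a unique bounded solution with $|\pa_xu|\le C(s-\tau)^{-1/2}$. By \eqref{interior}, $\pa_xu$ is H\"older continuous on $[t,s']\times\dbR^d$ for each $s'<s$. These bounds do not depend on $a$. By the It\^o-Krylov formula, $(u,\pa_xu)(\tau,X_\tau)$ solves \eqref{BSDE} with control $a(\tau,X_\tau)$ and terminal value $\gamma(X_s)$.

Let $t_j:=t+\frac jn(s-t)$. We construct $a=a_n$ and the corresponding $u_n$ backward in time, by setting $a_n(\tau,x'):={\bf a}_n(\tau,x',\tilde z_n(\tau,x'))$, where
\[
\tilde z_n:=0\ \mbox{ on }[t_{n-1},s],\qquad\tilde z_n(\tau,\cd):=\pa_xu_n(t_j,\cd)\ \mbox{ for }\tau\in[t_{j-1},t_j),\ j\le n-1.
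\]
Put $(\a^n_\tau,\tilde Z^n_\tau):=(a_n,\tilde z_n)(\tau,X_\tau)$. For each $\tau<s$, the norm $\|(\pa_xu_n-\tilde z_n)(\tau,\cd)\|_\infty$ tends to zero and is bounded by $C(s-\tau)^{-1/2}$. This proves \eqref{backward}. Since $W(s,X_s,\gamma(X_s))=0$, by \eqref{DPP} and \eqref{hreg} we get
\[
W(t,x,Y^n_t)\le\dbE\int_t^s\Big[\frac1n+C|Z^n_\tau-\tilde Z^n_\tau|\Big]d\tau\to0.
\]
The sequence $Y^n_t$ is bounded, so along a subsequence it converges to a point of $\dbV(t,x)$. This proves (ii). The choice $s=T$, $\gamma=g$ shows that $\dbV(t,x)\ne\emptyset$.

For (i), take $\a^n$ from Lemma \ref{lem-regret}. Conditioning on the past up to time $s$ gives $\dbE[W(s,X_s,Y^{\a^n}_s)]\le R(\a^n)$. So $W(s,X_s,Y^{\a^n}_s)\to0$ a.s.\ along a subsequence. Along it, every limit point of the bounded sequence $Y^{\a^n}_s$ lies in $\dbV(s,X_s)$, and we conclude by bounded convergence.
\qed

We shall apply (ii) to selectors $\gamma$ such that $\gamma(x')$ maximizes $\pi(x')\cd y$ over $\dbV(s,x')$, for a continuous function $\pi$. They exist because the set of maximizers is Borel and has nonempty compact sections.

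\section{Regularity of the set value}
\label{sect-regularity}

We begin with the estimate on which the whole paper rests.

\begin{prop}
\label{prop-onestep}
Let $|p|=1$ and $v(t,x):=V(t,x,p)$. For $0<\d\le T-t$,
\begin{equation}
\label{onestep}
\big|v(t,x)-S_\d v(t+\d,\cd)(x)\big|\le C_0\d+\big(e^{C_0^2\d}-1\big)^{1/2}\,{\rm Var}\big(v(t+\d,x+B_\d)\big)^{1/2}.
\end{equation}
\end{prop}
\proof Let $s:=t+\d$ and $\xi:=v(s,X_s)$. For every control $\a$ we have $\dbE[M^\a_s]=1$ and $\dbE|M^\a_s|^2\le e^{C_0^2\d}$. Hence
\begin{equation}
\label{covariance}
\big|\dbE[M^\a_s\xi]-\dbE[\xi]\big|=\big|\dbE\big[(M^\a_s-1)(\xi-\dbE[\xi])\big]\big|\le\big(e^{C_0^2\d}-1\big)^{1/2}{\rm Var}(\xi)^{1/2}.
\end{equation}

Apply Proposition \ref{prop-step} (i) to a point $y\in\dbV(t,x)$ with $p\cd y=v(t,x)$. Since $p\cd Y^{\a^n}_s\le\xi+\dist(Y^{\a^n}_s,\dbV(s,X_s))$, it follows from \eqref{linear} that
\[
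v(t,x)\le\sup_\a\dbE[M^\a_s\xi]+C_0\d.
\]
Next apply Proposition \ref{prop-step} (ii) to a selector with $p\cd\gamma=v(s,\cd)$. Then $p\cd Y^n_s=\xi$, and by \eqref{linear} again,
\[
v(t,x)\ge\lim_{n\to\infty}p\cd Y^n_t\ge\inf_\a\dbE[M^\a_s\xi]-C_0\d.
\]
Together with \eqref{covariance}, these two bounds give \eqref{onestep}.
\qed

We now describe the class of maps to which $\dbV$ will belong. Denote $\cO:=(0,T)\times\dbR^d\times\dbR^N$.

\begin{defn}
\label{defn-regular}
Let $\dbU$ map $[0,T]\times\dbR^d$ to nonempty compact convex subsets of a fixed ball in $\dbR^N$. We call $\dbU$ regular if its support function $U(t,x,p)$ is continuous on $[0,T]\times\dbR^d\times\dbR^N$ and $\cL U\in L^\infty_{loc}(\cO)$ in the sense of distributions.
\end{defn}

Convexity in $p$ and the bound on $\cL U$ together control all second derivatives, including the mixed ones. The next result is proved in \S\ref{sect-Taylor}.

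\begin{prop}
\label{prop-Taylor}
Let $\dbU$ be regular.

\no(i) $\pa_tU,\pa_{xx}U\in L^\ell_{loc}(\cO)$ for all $\ell<\infty$, $\pa_{px}U\in L^2_{loc}(\cO)$, and $\pa_{pp}U$ is a Radon measure with values in the nonnegative matrices.

\no(ii) At almost every $(t,x,p)\in\cO$, with $\pa_{pp}U$ now denoting the density of the absolutely continuous part,
\begin{equation}
\label{Taylor}
\begin{aligned}
U(t+\tau,x+\xi,p+\pi)={}&U+\pa_xU\cd\xi+\pa_pU\cd\pi+\tau\,\pa_tU+\frac12\xi\cd\pa_{xx}U\,\xi\\
&+\pi\cd\pa_{px}U\,\xi+\frac12\pi\cd\pa_{pp}U\,\pi+o\big(|\tau|+|\xi|^2+|\pi|^2\big).
\end{aligned}
\end{equation}
\end{prop}

The main theorem of the paper is the following.

\begin{thm}
\label{thm-regularity}
Let Assumptions \ref{assum-standing} and \ref{assum-H} hold. Then $\dbV$ is regular. There is a constant $C$, depending only on $C_0,T,d$, such that for $t<T$ and every $p\in\dbR^N$,
\begin{equation}
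\label{main}
\dist\big(\dbV(t,x),\dbV(t,x')\big)\le\frac{C|x-x'|}{\sqrt{T-t}},\qquad\big|\cL V(\cd,\cd,p)\big|\le\frac{C|p|}{\sqrt{T-t}},
\end{equation}
the latter in the sense of distributions. Consequently:

\no(i) $V(\cd,\cd,p)\in W^{1,2}_{\ell,loc}([0,T)\times\dbR^d)$ for all $\ell<\infty$, and $V(t,\cd,p)\in C^{1,\beta}(\dbR^d)$ for all $t<T$ and $\beta<1$, with bounds uniform in $|p|\le1$;

\no(ii) $\pa_{px}V\in L^2_{loc}(\cO)$, and $V$ has the expansion \eqref{Taylor} almost everywhere.
\end{thm}

\begin{rem}
\label{rem-regularity}
{\rm (i) The constant does not depend on the number of players, the action sets, or the moduli of continuity of the data.

\no(ii) Part (i) holds for every direction. It therefore applies to the best total equilibrium payoff $V(t,x,(1,\dots,1))$ and to the worst equilibrium payoff $-V(t,x,-e_i)$ of player $i$.

\no(iii) Where it exists, $\pa_pV$ is the unique point of $\dbV(t,x)$ that maximizes $p\cd y$. So part (ii) says that, for almost every $(t,p)$, this optimal payoff vector belongs to $H^1_{loc}$ as a function of $x$.}
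\end{rem}

\no{\bf Proof of Theorem \ref{thm-regularity}.} By \S\ref{sect-setvalue}, the sets $\dbV(t,x)$ are nonempty, compact, convex and uniformly bounded. Fix $|p|=1$, and write
\[
v(t):=V(t,\cd,p),\qquad e_\d(t):=v(t)-S_\d v(t+\d).
\]
In this proof $C$ depends only on $C_0,T,d$. Let $[\,\cd\,]_\beta$ be the H\"older seminorm of order $\beta\in(0,1]$. We have
\begin{equation}
\label{heat}
[S_\d\varphi]_\beta\le C\d^{-\beta/2}\|\varphi\|_\infty,\qquad{\rm Var}\big(\varphi(x+B_\d)\big)^{1/2}\le C\d^{\beta/2}[\varphi]_\beta.
\end{equation}

{\bf Step 1.} Since $v$ is bounded, \eqref{onestep} gives $\|e_\d(t)\|_\infty\le C\sqrt\d$. Fix $t<T$, and set $\tau:=T-t$ and $\d_j:=2^{-j}\tau$. Then $S_{\d_j}v(t+\d_j)\to v(t)$ uniformly, and by telescoping,
\begin{equation}
\label{dyadic}
v(t)=S_{\d_1}v(t+\d_1)+\sum_{j\ge2}S_{\d_j}e_{\d_j}(t+\d_j).
\end{equation}
By \eqref{heat} we obtain
\[
[v(t)]_{1/2}\le C\tau^{-1/4}+C\sum_{j\ge2}\d_j^{1/4}\le C(T-t)^{-1/4}.
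\]

{\bf Step 2.} For $j\ge2$ we have $T-(t+2\d_j)\ge\tau/2$. So Step 1, \eqref{onestep} and \eqref{heat} imply $\|e_{\d_j}(t+\d_j)\|_\infty\le C\d_j^{3/4}\tau^{-1/4}$. Inserting this into \eqref{dyadic}, we get
\[
[v(t)]_1\le C\tau^{-1/2}+C\tau^{-1/4}\sum_{j\ge2}\d_j^{1/4}\le C(T-t)^{-1/2}.
\]
The Hausdorff distance of two compact convex sets is the uniform distance of their support functions on the unit sphere. This proves the first estimate in \eqref{main}.

{\bf Step 3.} By Step 2 and \eqref{onestep}, for $t+\d<T$,
\begin{equation}
\label{eorder}
\|e_\d(t)\|_\infty\le\frac{C\d}{\sqrt{T-t-\d}},\qquad\mbox{and hence}\qquad\|v(t)-v(t+\d)\|_\infty\le\frac{C\sqrt\d}{\sqrt{T-t-\d}}.
\end{equation}
Moreover $\|v(t)-S_{T-t}(p\cd g)\|_\infty\le C\sqrt{T-t}$ by Step 1. Since $V$ is Lipschitz continuous in $p$, it is continuous on $[0,T]\times\dbR^d\times\dbR^N$. For a test function $\chi$ on $(0,T)\times\dbR^d$, as $\d\to0$,
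\[
-\frac1\d\int\chi\,e_\d\,dtdx=\int v\,\frac{S_\d\chi(t-\d)-\chi(t)}\d\,dtdx\ \longrightarrow\ \int v\Big(-\pa_t\chi+\frac12\Delta\chi\Big)dtdx.
\]
So \eqref{eorder} yields the second estimate in \eqref{main}, and $\dbV$ is regular. Finally, (i) follows from \eqref{interior}, and (ii) follows from Proposition \ref{prop-Taylor}.
\qed

Differentiability in every direction $p$ restricts the geometry of the set value. For example, if the set value of a two player game is a nondegenerate segment for all $x$, then its slope does not depend on $x$. In general we have the following.

\begin{cor}
\label{cor-rigid}
Let $t<T$, and let $G\subset\dbR^d$ be a connected open set on which the dimension of $\dbV(t,\cd)$ is constant. Then the affine hulls of the sets $\dbV(t,x)$, $x\in G$, are translates of one another.
\end{cor}
\proof Let $\Pi(x)$ be the orthogonal projection onto the linear span of $K(x):=\dbV(t,x)-\dbV(t,x)$. The symmetric convex set $K(x)$ has support function $\omega(x,p):=V(t,x,p)+V(t,x,-p)\ge0$. Fix $x\in G$. A basis of the span chosen in $K(x)$ is close to vectors of $K(x')$ when $x'$ is close to $x$, and these vectors span $K(x')$ because the dimension is constant. So there is $c>0$ such that $\omega(x',p)\ge c|\Pi(x')p|$ for all $p$ and all $x'$ near $x$.

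If $\Pi(x)p=0$, the $C^1$ function $\omega(\cd,p)$ attains its minimum $0$ at $x$. Hence $|\Pi(x')p|=o(|x'-x|)$. As the two projections have the same rank, $\|\Pi(x')-\Pi(x)\|=\|\Pi(x')(I-\Pi(x))\|=o(|x'-x|)$. Thus $\Pi$ has zero derivative on $G$ and is constant.
\qed

\subsection{Proof of Proposition \ref{prop-Taylor}}
\label{sect-Taylor}

(i) By continuity in $p$, the local bound on $\cL U$ holds for $\cL U(\cd,\cd,p)$ for every $p$, locally uniformly. So the claims on $\pa_tU$ and $\pa_{xx}U$ follow from \eqref{interior}. The claim on $\pa_{pp}U$ follows from convexity.

For the mixed derivative, let $U_\e$ be a mollification of $U$ in all variables, and set $y:=\pa_pU_\e$ and $\psi:=\cL U_\e$. Both are locally bounded, uniformly in $\e$. Since $\cL y=\pa_p\psi$, we have
\[
|\pa_xy|^2=\cL|y|^2-2y\cd\pa_p\psi.
\]
Multiply by a test function $\chi\ge0$ and integrate by parts:
\[
\int\chi|\pa_xy|^2=\int|y|^2\Big(-\pa_t\chi+\frac12\Delta_x\chi\Big)+2\int\psi\,y\cd\pa_p\chi+2\int\psi\,\chi\,\Delta_pU_\e.
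\]
Now $\Delta_pU_\e\ge0$, and $\int\chi\Delta_pU_\e=-\int y\cd\pa_p\chi$ is bounded. So the right side is bounded uniformly in $\e$, and $\pa_{px}U\in L^2_{loc}(\cO)$.

\ms
(ii) We first obtain the expansion in the $L^1$ sense, in the spirit of Calder\'on-Zygmund \cite{CZ}. Write $\zeta=(x,p)$. By (i), $\mu:=(\pa_tU,\pa_{\zeta\zeta}U)$ is a Radon measure. Fix a point, translate it to the origin, and let $(c,G)$ be the density of $\mu$ there. Let $Q_\e:=\{|t|<\e^2,|\zeta|<\e\}$. By the differentiation theorem for parabolic cylinders, for almost every choice of the point the total variation of $\mu-(c,G)\,dtd\zeta$ on $Q_\e$ is $o(|Q_\e|)$. Fix such a point, and set $\Lambda(t,\zeta):=ct+\frac12\zeta\cd G\zeta$.

Compare $U-\Lambda$ with its time average on $Q_\e$, and apply the second order Poincar\'e inequality to this average. We get affine functions $l_\e(\zeta)$ such that
\[
\frac1{|Q_\e|}\int_{Q_\e}|U-\Lambda-l_\e|=o(\e^2).
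\]
For $\e'\in[\e/2,\e]$, the constant and linear coefficients of $l_\e-l_{\e'}$ are therefore $o(\e^2)$ and $o(\e)$. Summing over dyadic scales, we may replace $l_\e$ by one affine function $l$. That is,
\[
u_\e(t,\zeta):=\e^{-2}(U-l)(\e^2t,\e\zeta)\ \longrightarrow\ \Lambda\quad\mbox{in }L^1_{loc}.
\]

It remains to show that this convergence is locally uniform, which is exactly \eqref{Taylor}. Each $u_\e$ is convex in $p$, and on any compact set $\cL u_\e(\cd,\cd,p)$ is bounded uniformly for small $\e$. A convex function is bounded on a ball by a multiple of its $L^1$ norm on the double ball. Hence $u_\e(\cd,\cd,p)$ is bounded in $L^1_{loc}$, locally uniformly in $p$. By \eqref{interior}, the $u_\e$ are locally uniformly bounded and equicontinuous in $(t,x)$. By convexity they are then equicontinuous in $p$ as well. The Arzel\`a-Ascoli theorem completes the proof.
\qed

\section{The set valued HJB equation}
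\label{sect-HJB}

Let $\ul H(t,x,z,p)$ be the lower semicontinuous envelope of $H$ in the variable $z$ alone. For a regular $\dbU$, define almost everywhere on $\cO$
\[
F[U]:=\sup_{q\in\dbR^{N\times d}}\Big\{H\big(t,x,\pa_{px}U+\pa_{pp}U\,q,\,p\big)-\frac12\,q\cd\pa_{pp}U\,q\Big\},
\]
and define $\ul F[U]$ in the same way with $\ul H$. Both are finite, since $H$ has linear growth in $z$ and $\pa_{pp}U\ge0$.

\begin{thm}
\label{thm-HJB}
Let Assumptions \ref{assum-standing} and \ref{assum-H} hold.

\no(i) Almost everywhere on $\cO$,
\begin{equation}
\label{HJB2}
\cL V+\ul F[V]\le0\le\cL V+F[V].
\end{equation}
In particular, if $\dbH(t,x,\cd)$ is continuous for every $(t,x)$, then \eqref{HJB} holds almost everywhere.

\no(ii) Let $\dbU$ be regular, with $\dbU(T,x)=\{g(x)\}$ and $\cL U+F[U]\ge0$ almost everywhere. Then $\dbU(t,x)\subset\dbV(t,x)$ for all $(t,x)$.

Thus $\dbV$ is the largest regular solution of \eqref{HJB2} with terminal value $\{g\}$.
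\end{thm}

\begin{rem}
\label{rem-HJB}
{\rm (i) Since $V$ is positively homogeneous in $p$, at each point where \eqref{Taylor} holds we have
\begin{equation}
\label{Euler}
\pa_{pp}V\,p=0,\qquad(\pa_{px}V)^\top p=\pa_xV.
\end{equation}
The matrix $q$ is the volatility of the weights $p$. The term $\pa_{pp}V\,q$ moves the continuation value along the boundary of $\dbV$ in order to provide incentives, and $\frac12q\cd\pa_{pp}V\,q$ is the resulting loss due to curvature. By \eqref{Euler}, $p\cd h=p\cd f+b\cd\pa_xV$ at each $z$ appearing in $F[V]$. So $F[V]$ stays bounded however large the second derivatives are, in agreement with \eqref{main}.

\no(ii) We obtain a converse to \cite[Theorem 4.4]{QZ}. Suppose that $\dbV=\{u\}$ is a singleton on an open subset of $(0,T)\times\dbR^d$. Then $V=p\cd u$ there, $u\in W^{1,2}_{\ell,loc}$, and \eqref{HJB2} shows that $-\cL u$ lies in the convex hull of $\dbH(t,x,\pa_xu)$ almost everywhere. If $\dbH$ is continuous in $z$, then $\dbH(t,x,\pa_xu)=\{-\cL u\}$ almost everywhere on that set.}
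\end{rem}

\subsection{Proof of Theorem \ref{thm-HJB} (i)}

Fix $(t_0,x_0,p_0)\in\cO$ at which $V$ has the expansion \eqref{Taylor}. Denote the values of $V$, $\cL V$, $\pa_pV$, $\pa_{px}V$, $\pa_{pp}V$, $F[V]$ at this point by $V_0$, $L_0$, $y_0$, $m$, $\G$, $F_0$, respectively. Set
\[
D(t,x,p):=|t-t_0|+|x-x_0|^2+|p-p_0|^2.
\]
Since $|V|\le C|p|$, for each $\kappa\in(0,1)$ there is $C_\kappa$ such that
\begin{equation}
\label{remainder}
\mbox{the remainder in \eqref{Taylor} is bounded everywhere by }\kappa D+C_\kappa D^2.
\end{equation}
Let $X$ start from $(t_0,x_0)$, and let $s:=t_0+\d$. If $q$ is a process with $|q|\le n$ and $P:=p_0+\int_{t_0}^\cd q\,dB$, then $\dbE[D^2(\tau,X_\tau,P_\tau)]\le C_n\d^2$ for $\tau\le s$. So, by \eqref{remainder}, uniformly over such $q$,
\begin{equation}
\label{EV}
\dbE[V(s,X_s,P_s)]=V_0+\d L_0+\dbE\int_{t_0}^s\Big[q_\tau\cd m+\frac12q_\tau\cd\G q_\tau\Big]d\tau+o(\d).
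\end{equation}

{\bf Step 1.} We start with a static inequality. Let
\[
c_n(z):=\max_{|q|\le n}\Big\{q\cd(z-m)-\frac12q\cd\G q\Big\},
\]
and let $q_n(z)$ be a Borel maximizer. The continuous functions $c_n$ increase to a limit $c$. We have $c(m+\G q)=\frac12q\cd\G q$, and $c(z)=\infty$ if $z$ is not of this form. Hence $F_0=\sup_z\{H(t_0,x_0,z,p_0)-c(z)\}$. We claim that, for each $\e>0$, there is $n$ such that for all $\th=(t,x,z)$, $p$ and $a$,
\begin{equation}
\label{static}
p\cd h(\th,a)-c_n(z)\le F_0+\e+n\big[r(\th,a)+(1+|z|)D(t,x,p)\big].
\end{equation}

Suppose that, for every $n$, this fails at some $(\th_n,p_n,a_n)$. Put $K:=C_0(|p_0|+1)+1$. For $n\ge K$ we have $c_n(z)\ge K|z|-C$. Also $p\cd h\le C_0(|p_0|+1+D)(1+|z|)$. Therefore
\[
|z_n|+n\,r(\th_n,a_n)+(n-C_0)D(t_n,x_n,p_n)\le C.
\]
Along a subsequence, $z_n\to z$ and $h(\th_n,a_n)\to\eta$, and $\eta\in\dbH(t_0,x_0,z)$ by \eqref{closed}. Since $c_n\ge c_j$ for $n\ge j$, we get $p_0\cd\eta-c_j(z)\ge F_0+\e$ for every $j$. This contradicts the formula for $F_0$ and proves \eqref{static}.

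\ms
{\bf Step 2.} We prove $L_0+F_0\ge0$. Fix $\e$ and $n$ as in \eqref{static}. Take $y\in\dbV(t_0,x_0)$ with $p_0\cd y=V_0$, and let $\a^j$ be the controls of Proposition \ref{prop-step} (i). Write $(Y^j,Z^j):=(Y^{\a^j},Z^{\a^j})$, $q^j:=q_n(Z^j)$ and $P^j:=p_0+\int_{t_0}^\cd q^jdB$. By It\^o's formula,
\[
p_0\cd Y^j_{t_0}=\dbE\Big[P^j_s\cd Y^j_s+\int_{t_0}^s\big[P^j_\tau\cd h(\tau,X_\tau,Z^j_\tau,\a^j_\tau)-q^j_\tau\cd Z^j_\tau\big]d\tau\Big].
\]
Note that $P^j_s\cd Y^j_s\le V(s,X_s,P^j_s)+|P^j_s|\,\dist(Y^j_s,\dbV(s,X_s))$. We use \eqref{EV}, the definition of $q_n$, and \eqref{static}, and then send $j\to\infty$. Since $R(\a^j)\to0$, this gives
\[
V_0\le V_0+\d(L_0+F_0+\e)+n\sup_j\dbE\int_{t_0}^s(1+|Z^j_\tau|)D(\tau,X_\tau,P^j_\tau)d\tau+o(\d).
\]
By the Cauchy-Schwarz inequality and \eqref{linear}, the last expectation is at most $C_n\d^{3/2}$. Divide by $\d$, and let $\d\to0$ and then $\e\to0$. We obtain $L_0+F_0\ge0$.

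\ms
{\bf Step 3.} For the other inequality we construct continuation values. Fix $q\in\dbR^{N\times d}$ and set $z_0:=m+\G q$. Let $\gamma$ be a Borel selector of $\dbV(s,\cd)$ such that $\gamma(x_0+\xi)$ maximizes $(p_0+q\xi)\cd y$. For each unit vector $e$ and each $\sigma>0$,
\[
e\cd\gamma(x_0+\xi)\le\frac1\sigma\Big[V(s,x_0+\xi,p_0+q\xi+\sigma e)-V(s,x_0+\xi,p_0+q\xi)\Big].
\]
Take $\sigma=\sqrt{\kappa\d}$, expand the right side by \eqref{Taylor} and \eqref{remainder}, and maximize over $e$:
\[
|\gamma(x_0+\xi)-y_0-z_0\xi|\le C\sqrt{\kappa\d}+\frac{C\kappa(\d+|\xi|^2)+CC_\kappa(\d+|\xi|^2)^2}{\sqrt{\kappa\d}}.
\]
From now on let $\xi:=B_s-B_{t_0}$. Since $\kappa$ is arbitrary,
\begin{equation}
\label{gammalinear}
\dbE|\gamma(X_s)-y_0-z_0\xi|^2=o(\d).
\end{equation}
We have $p_0\cd\gamma(X_s)=V(s,X_s,p_0+q\xi)-(q\xi)\cd\gamma(X_s)$. By \eqref{gammalinear}, the last term has expectation $\d\,q\cd z_0+o(\d)$. So \eqref{EV} implies
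\begin{equation}
\label{Egamma}
\dbE[p_0\cd\gamma(X_s)]=V_0+\d\Big(L_0-\frac12q\cd\G q\Big)+o(\d).
\end{equation}

Let $\a^n,\tilde Z^n,Y^n,Z^n$ be given by Proposition \ref{prop-step} (ii) for $p_0$ and $\gamma$, and put $h^n_\tau:=h(\tau,X_\tau,Z^n_\tau,\a^n_\tau)$. The integral $\int_{t_0}^s(Z^n-z_0)dB$ is the centered version of $\gamma(X_s)-y_0-z_0\xi+\int_{t_0}^sh^n_\tau d\tau$. Hence, by \eqref{gammalinear},
\[
\dbE\int_{t_0}^s|Z^n_\tau-z_0|^2d\tau\le o(\d)+C\d\,\dbE\int_{t_0}^s\big(1+|Z^n_\tau-z_0|^2\big)d\tau.
\]
So the left side is $o(\d)$, and by the Cauchy-Schwarz inequality,
\begin{equation}
\label{Zclose}
\sup_n\dbE\int_{t_0}^s|Z^n_\tau-z_0|d\tau=o(\d).
\end{equation}

{\bf Step 4.} For integers $\lambda\ge C_0|p|$ define
\[
H_\lambda(t,x,z,p):=\inf_{z'}\big\{H(t,x,z',p)+\lambda|z-z'|\big\}.
\]
This function is upper semicontinuous, $\lambda$-Lipschitz in $z$, and bounded by $C_0|p|(1+|z|)$. It increases to $\ul H$ as $\lambda\to\infty$. Apply the differentiation theorem for parabolic cylinders to $H_\lambda(\cd,\cd,z,p)$ for rational $z$, and use Fubini's theorem. After discarding a further null set of points $(t_0,x_0,p_0)$, we have, for all $\lambda\ge C_0|p_0|$ and all $z$,
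\begin{equation}
\label{Lebesgue}
\dbE\int_{t_0}^sH_\lambda(\tau,X_\tau,z,p_0)d\tau=\d H_\lambda(t_0,x_0,z,p_0)+o(\d).
\end{equation}
By \eqref{backward} and the definition of $H_\lambda$,
\[
p_0\cd h^n_\tau\ge H_\lambda(\tau,X_\tau,z_0,p_0)-\lambda|Z^n_\tau-z_0|-2\lambda|Z^n_\tau-\tilde Z^n_\tau|-\frac1n.
\]
Moreover $Y^n_{t_0}=\dbE[\gamma(X_s)+\int_{t_0}^sh^n_\tau d\tau]$ converges to a point of $\dbV(t_0,x_0)$. Combining \eqref{Egamma}, \eqref{Zclose} and \eqref{Lebesgue}, we get
\[
V_0\ge\lim_{n\to\infty}p_0\cd Y^n_{t_0}\ge V_0+\d\Big[L_0-\frac12q\cd\G q+H_\lambda(t_0,x_0,m+\G q,p_0)\Big]+o(\d).
\]
So the bracket is nonpositive. Letting $\lambda\to\infty$ and taking the supremum over $q$, we obtain the first inequality in \eqref{HJB2}. If $\dbH$ is continuous in $z$, then $\ul H=H$ and \eqref{HJB} follows.
\qed

\subsection{Proof of Theorem \ref{thm-HJB} (ii)}

An inequality which holds almost everywhere need not hold at a given maximum point. We overcome this by a variant of the lemma of Jensen \cite{Jensen}, based on the parabolic maximum principle in the form of Tso \cite{Tso}. Its proof is in the Appendix.

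\begin{lem}
\label{lem-Jensen}
Let $u(t,\zeta)$ be continuous near a local maximum point. Assume that $\pa_tu$ and $\pa_{\zeta\zeta}u$ are Radon measures and that $\pa_tu+\frac12\Delta_\zeta u\ge-C$. Then, for each $\sigma>0$, every neighborhood of the point contains a set of positive measure on which the densities satisfy $\pa_tu\le\sigma$ and $\pa_{\zeta\zeta}u\le\sigma I$.
\end{lem}

Let all the sets $\dbU(t,x)$ lie in $\{|y|\le K\}$. We shall show that $W$ vanishes on the graph of $\dbU$.

\ms
{\bf Step 1.} We construct a smooth strict barrier by mollification, as in Krylov \cite{Krylov00}. Fix $t_1\in(0,T)$. For $\e<t_1$, let $W_\e$ be a mollification of $W$ at scale $\e$ which, at time $t$, uses only times in $(t-\e,t)$. By convexity and Proposition \ref{prop-W} (i), $|\pa_yW|\le C(1+|y|)$. So \eqref{Wineq} and \eqref{hreg} imply, for $t_1<t<T$, $|y|\le K+1$ and all $(x,z,a)$,
\[
\cL^zW_\e-h(t,x,z,a)\cd\pa_yW_\e+r(t,x,z,a)\ge-\rho(\e)(1+|z|).
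\]
By the definition of $\dbH$, we may replace $(h,r)$ here by $(\eta,0)$ for any $\eta\in\dbH(t,x,z)$. For $\kappa>0$ set
\[
\Phi:=W_\e+\kappa\Big[|y|^2-\sqrt{1+|x|^2}-K_1(T-t)-\frac1{t-t_1}\Big].
\]
Note that $\cL^z|y|^2=|z|^2$ and $|\eta|\le C_0(1+|z|)$. Choose $K_1$ large, depending only on $C_0,K,d$, and then $\e$ small, depending on $\kappa$. We obtain
\begin{equation}
\label{strict}
\cL^z\Phi-\eta\cd\pa_y\Phi\ge\frac\kappa4(1+|z|^2)\quad\mbox{for }t_1<t<T,\ |y|\le K+1,\ \eta\in\dbH(t,x,z).
\end{equation}

{\bf Step 2.} Since $G:=\pa_{yy}\Phi\ge2\kappa I$, the conjugate $\phi(t,x,p):=\max_y\{p\cd y-\Phi(t,x,y)\}$ is smooth. Write $E:=\pa_{yx}\Phi$. At corresponding points $p=\pa_y\Phi$, $y=\pa_p\phi$, we have
\[
\pa_t\phi=-\pa_t\Phi,\quad\pa_{pp}\phi=G^{-1},\quad\pa_{px}\phi=-G^{-1}E,\quad\Delta_x\phi=-\Delta_x\Phi+E\cd G^{-1}E.
\]
It follows that
\begin{equation}
\label{Legendre}
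\cL^{q'}\phi+\cL^z\Phi=q'\cd z\qquad\mbox{for }q':=E+Gz.
\end{equation}
Moreover $\max_{y\in\dbU(t,x)}\Phi(t,x,y)=\max_p(U-\phi)(t,x,p)$. Owing to the penalty terms, $\Phi$ attains its maximum over the graph of $\dbU$ above $(t_1,T]\times\dbR^d$ at some $(t_0,x_0,y_0)$. Then $U-\phi$ attains its maximum at $(t_0,x_0,p_0)$, where $p_0:=\pa_y\Phi(t_0,x_0,y_0)$.

\ms
{\bf Step 3.} We claim that $t_0=T$. Suppose not. By Proposition \ref{prop-Taylor} and $\Delta_pU\ge0$, Lemma \ref{lem-Jensen} applies to $U-\phi$ with $\zeta=(x,p)$. Fix a compact neighborhood of $(t_0,x_0,p_0)$ in $\{t_1<t<T\}$ on which $|\pa_p\phi|\le K+1$. For each $\sigma>0$, it contains a point $(t,x,p)$ at which $\G:=\pa_{pp}U\ge0$, $\cL U+F[U]\ge0$, and
\[
\cL^{q'}U\le\cL^{q'}\phi+\sigma(1+d+|q'|^2)\quad\mbox{for all }q'.
\]
Choose $q$, $z:=\pa_{px}U+\G q$ and $\eta\in\dbH(t,x,z)$ such that $\cL U+p\cd\eta-\frac12q\cd\G q\ge-\sigma$. For every $q'$,
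\[
\cL^{q'}U-q'\cd z=\cL U-\frac12q\cd\G q+\frac12(q'-q)\cd\G(q'-q)\ge-p\cd\eta-\sigma.
\]
Take $q'$ as in \eqref{Legendre}, at $y=\pa_p\phi(t,x,p)$. Since $p=\pa_y\Phi$, the last two displays give
\[
\cL^z\Phi-\eta\cd\pa_y\Phi\le\sigma(2+d+|q'|^2)\le C\sigma(1+|z|^2),
\]
where $C$ does not depend on $\sigma$ or $z$. For small $\sigma$ this contradicts \eqref{strict}.

Thus, for $t>t_1$ and $y\in\dbU(t,x)$,
\[
\Phi(t,x,y)\le\sup_{x'}W_\e(T,x',g(x'))+\kappa K^2.
\]
Recall that $W(T,x',g(x'))=0$. Send $\e\to0$, using Proposition \ref{prop-W} (i), and then $\kappa\to0$. We get $W(t,x,y)=0$, that is, $y\in\dbV(t,x)$. Since $t_1$ is arbitrary and both maps are continuous, $\dbU\subset\dbV$ everywhere.
\qed

\subsection{The finite action case}

When $A$ is finite, $\dbH$ is typically discontinuous in $z$. We show that \eqref{HJB} nevertheless holds on the curved part of the boundary, under the pairwise full rank condition of Fudenberg-Levine-Maskin \cite{FLM}. Given $(t,x,a)$, we call the vectors $b(t,x,(a^{-i},\tilde a_i))-b(t,x,a)$, $\tilde a_i\ne a_i$, the deviations of player $i$.

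\begin{cor}
\label{cor-finite}
Let Assumptions \ref{assum-standing} and \ref{assum-H} hold, let $N\ge2$, and let $A$ be finite. Assume that, for all $(t,x,a)$ and $i\ne j$, the deviations of players $i$ and $j$ together form a linearly independent family. Then \eqref{HJB} holds almost everywhere on the set where $\pa_{pp}V$ has rank $N-1$.
\end{cor}
\proof It suffices to show $\ul F[V]\ge F[V]$ at points of this set where \eqref{Taylor} holds and all $p_i\ne0$. Write $m:=\pa_{px}V$ and $\G:=\pa_{pp}V$. Fix $q$ and put $z:=m+\G q$. Since $A$ is finite, there is $a$ with $r(t,x,z,a)=0$ and $p\cd h(t,x,z,a)=H(t,x,z,p)$.

For each $i$ choose $j\ne i$, and choose $e\in\dbR^d$ whose inner product is $-1$ with the deviations of $i$ and $0$ with those of $j$. Form the matrix with $i$-th row $e$, $j$-th row $-p_ie/p_j$, and other rows zero. Let $\zeta$ be the sum of these $N$ matrices. Then $\zeta^\top p=0$, so $\zeta=\G q'$ for some $q'$, by \eqref{Euler} and the rank assumption. For $\e>0$, $a$ is a strict equilibrium of the static game at $z+\e\zeta$, and so it remains an equilibrium nearby. Hence
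\[
\ul F[V]\ge p\cd h(t,x,z+\e\zeta,a)-\frac12(q+\e q')\cd\G(q+\e q').
\]
Let $\e\to0$ and take the supremum over $q$.
\qed

\begin{eg}
\label{eg-bangbang}
{\rm Let $d=N\ge2$, $A_i=\{0,1\}$ and $b=a$. Assumption \ref{assum-H} holds, for instance, if $f_i=\sum_jf_{ij}(t,x,a_j)$. The incentives of player $i$ depend on $z$ only through $z_{ii}$. To make $a$ an equilibrium one must move this entry from $m_{ii}$ by $r_i(t,x,m,a)$. This involves only the $i$-th column of $q$, and by the Cauchy-Schwarz inequality its least cost is $r_i^2/(2\G_{ii})$. So, almost everywhere on the set in Corollary \ref{cor-finite},
\[
\pa_tV+\frac12\Delta_xV+\max_{a\in\{0,1\}^N}\Big\{p\cd f(t,x,a)+a\cd\pa_xV-\sum_{i=1}^N\frac{r_i(t,x,\pa_{px}V,a)^2}{2\,\pa_{p_ip_i}V}\Big\}=0.
\]
This is the HJB equation of a planner with weights $p$, corrected by the cost of incentives. It is a state dependent counterpart of the optimality equation in \cite{Sannikov}.}
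\end{eg}

\section{Further discussions and examples}
\label{sect-examples}

The first example shows that Theorem \ref{thm-regularity} (i) fails for $\ell=\infty$, even with smooth data. It also shows that regularity in the state coexists with discontinuity in the data.

\begin{eg}
\label{eg-sharp}
{\rm Let $N=d=2$, $b=0$, $g=0$, $A_1=\{0\}$, $A_2=[0,1]$, and $f=(a_2,-a_2\chi(x))$. Here $\chi\ge0$ is bounded and smooth, has bounded derivatives, and vanishes exactly on $E:=[0,\infty)^2$. Then $\dbH=[0,{\bf 1}_E(x)]\times\{0\}$ does not depend on $z$, and \eqref{HJB} reads $\cL V+p_1^+{\bf 1}_E=0$. Hence
\[
V=p_1^+\int_0^{T-t}\dbP(x+B_\tau\in E)d\tau,\qquad\pa_{x_1x_2}V=p_1^+\int_0^{T-t}\frac{e^{-|x|^2/(2\tau)}}{2\pi\tau}d\tau.
\]
For $p_1>0$ the last expression is unbounded near $x=0$. If $\chi$ is replaced by $\chi+\e$, the set value becomes $\{0\}$ for every $\e>0$.}
\end{eg}

The next example shows that the regularity is special to games. It is not shared by the set values of general multivariate control problems, which are studied in \cite{IZ}.

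\begin{eg}
\label{eg-rotate}
{\rm Let $d=1$, identify $\dbR^2$ with $\mathbb C$, and consider the BSDE with zero terminal value and the smooth driver $ae^{{\rm i}x-t/2}-{\rm i}z$, where $a\in[-1,1]$ is the control. By It\^o's formula its solution is
\[
Y_s=e^{{\rm i}X_s-s/2}\,\dbE\Big[\int_s^T\a_\tau d\tau\,\Big|\,\mathcal F_s\Big].
\]
So the set of attainable values at $(t,x)$ is the rotating segment $(T-t)e^{{\rm i}x-t/2}[-1,1]$. Its support function is not differentiable in $x$, and the conclusion of Corollary \ref{cor-rigid} fails.}
\end{eg}

In the remaining two examples we use the following game. Let $d=1$, $N=2$, $g=0$, $\chi(x):=2+\sin x$, and
\begin{equation}
\label{game}
A_1=[-1,1],\quad A_2=[0,1],\quad b=a_1,\quad f=\Big(a_2\chi(x)-\frac12a_1^2,\ -a_2a_1^2\Big).
\end{equation}
In the static game, $a$ is an equilibrium if and only if $a_1$ is the projection of $z_1$ on $[-1,1]$ and $a_2z_1=0$. Denote $\Psi(z_1):=\max_{|a_1|\le1}(a_1z_1-\frac12a_1^2)$, so that $0\le\Psi(z_1)\le|z_1|$.

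\begin{lem}
\label{lem-energy}
Let $u$ be bounded and continuous on $[t,T]\times\dbR$, with $u(T,\cd)=0$ and $|\pa_xu(s,\cd)|\le C(T-s)^{-1/2}$. Assume that $\cL u+\Psi(\pa_xu)+c=0$ in the sense of distributions, where $c$ is bounded and $c\,\pa_xu=0$ a.e. Then $\pa_xu=0$, and $c$ depends only on time.
\end{lem}
\proof Two applications of Duhamel's formula give $|\pa_xu(s,\cd)|\le C\sqrt{T-s}$. By \eqref{interior}, $u\in W^{1,2}_{2,loc}$, with bounds invariant under translations in $x$. Let $\omega(x):=1/\cosh x$ and $e(s):=\frac12\int\omega|\pa_xu(s,x)|^2dx$. Since $\pa_{xx}u=0$ a.e.\ on $\{\pa_xu=0\}$, we have $c\,\pa_x(\omega\pa_xu)=0$ a.e. Using $|\omega'|\le\omega$ and Young's inequality, we obtain
\[
e'(s)=\int\Big[\frac12\pa_{xx}u+\Psi(\pa_xu)\Big]\pa_x(\omega\pa_xu)\,dx\ge-Ce(s).
\]
As $e(T-)=0$, it follows that $e\equiv0$. Then $c=-\pa_tu$ does not depend on $x$.
\qed

\begin{eg}
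\label{eg-strict}
{\rm For the game \eqref{game}, both inequalities in \eqref{HJB2} are strict almost everywhere on $\{p_1>0\}$.

Indeed, each player can secure a nonnegative payoff, $f_2\le0$, and $\a\equiv0$ is an equilibrium. So $\dbV=[0,u]\times\{0\}$ with $u:=V(\cd,\cd,e_1)$. For $p_1>0$ we have $V=p_1u$ and
\[
\ul F[V]=p_1\Psi(\pa_xu),\qquad F[V]=p_1\big[\Psi(\pa_xu)+\chi{\bf 1}_{\{\pa_xu=0\}}\big].
\]
By Theorems \ref{thm-regularity} and \ref{thm-HJB}, Lemma \ref{lem-energy} applies to $u$ with $0\le c\le\chi{\bf 1}_{\{\pa_xu=0\}}$. Hence $c\le\min\chi=1$ and $u\le T-t$. The equilibrium $\a=(0,1/\chi(X))$ attains this bound. Therefore $\dbV(t,x)=[0,T-t]\times\{0\}$, and for $p_1>0$,
\[
\cL V+\ul F[V]=-p_1,\qquad\cL V+F[V]=p_1(1+\sin x).
\]
Note also that $\dbU\equiv\{0\}$ is another regular solution of \eqref{HJB2}. So maximality cannot be replaced by uniqueness in Theorem \ref{thm-HJB}.}
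\end{eg}

Finally we show that path dependent controls are needed for the regularity.

\begin{eg}
\label{eg-Markov}
{\rm Add to \eqref{game} a third player who has a single action, $g_3=0$ and $f_3=a_2\chi(x)\sin x$. Let $\a_s=a(s,X_s)$ be a Markovian equilibrium from $(t,x)$, $t<T$, and let $u$ be the payoff function of player 1. By Lemma \ref{lem-regret}, the static equilibrium conditions hold a.e.\ on $(t,T)\times\dbR$. So Lemma \ref{lem-energy} applies with $c=a_2\chi$, and we find $a_1=0$ and $a_2\chi=c(s)\in[0,1]$. Conversely, every such $c$ defines an equilibrium. Player 3 receives $\sin x\int_t^Tc(s)e^{-(s-t)/2}ds$, so the best Markovian equilibrium payoff of this player is
\[
2\big(1-e^{-(T-t)/2}\big)(\sin x)^+.
\]
This function is not differentiable at $x=0$. The function $V(t,\cd,e_3)$ dominates it and is continuously differentiable by Theorem \ref{thm-regularity}. Hence $V(t,0,e_3)>0$, although every Markovian equilibrium from $(t,0)$ gives player 3 the payoff $0$.}
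\end{eg}

\section{Appendix}
\label{sect-appendix}

\no{\bf Proof of Proposition \ref{prop-W}.} (i) The choice $Z=0$ gives the upper bound. By \eqref{linear}, every pair $(\a,Z)$ with cost at most $W(t,x,y)+1$ then satisfies
\begin{equation}
\label{Zbound}
\dbE\int_t^T|Z_s|^2ds\le C(1+|y|^2).
\end{equation}
Take such a pair with $y\in K$, and let $(t',x',y')$ be another initial point with $y'\in K$. Measure time from the initial time in both problems, and drive them by the same Brownian motion. Use $(\a,Z)$ for the second problem, cutting it off if the new horizon is shorter, and extending it by $Z=0$ and a constant action if it is longer. Set $\d:=|t-t'|+|x-x'|+|y-y'|$.

Up to the shorter of the two horizons, by \eqref{hreg} and \eqref{Zbound}, the two processes $Y$ and the two running costs differ by at most $\rho(\d)$ in $L^2$. An extension changes the cost by at most $\rho(\d)$. In the case of a cut, consider the original process $Y-g(X)$ at the cutting time. By \eqref{Zbound}, it differs in $L^2$ by at most $\rho(\d)$ from the conditional expectation of its terminal value. So, by Jensen's inequality and $r\ge0$, cutting raises the cost by at most $\rho(\d)$. Thus $W(t',x',y')\le W(t,x,y)+\rho(\d)$, and (i) follows by symmetry.

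(ii) This is the usual dynamic programming principle for a continuous value function, cf.\ \cite[Chapter 4]{YZ}. The inequality $\ge$ follows by conditioning at time $s$. For $\le$, the cost of a fixed pair $(\a,Z)$ is continuous in the initial point. So we may paste $\e$-optimal pairs on $[s,T]$ over a countable Borel partition of the values of $(X_s,Y_s)$. The pasted $Z$ is square integrable by \eqref{Zbound}.

(iii) Use the constant pair $(a,z)$ on $[t,t+\d]$ in \eqref{DPP}. With $\xi:=B_{t+\d}-B_t$ and $I:=\int_t^{t+\d}h(s,X_s,z,a)ds$, we get
\[
W(t,x,y)\le\dbE\Big[W(t+\d,x+\xi,y+z\xi-I)+\int_t^{t+\d}r(s,X_s,z,a)ds\Big].
\]
Multiply by a test function $\chi\ge0$ and integrate. The change of variables $(x,y)\mapsto(x+\xi,y+z\xi-I)$ preserves Lebesgue measure, because $I$ does not depend on $y$. So the increments can be moved onto $\chi$. Dividing by $\d$ and applying Taylor's formula to $\chi$, we obtain \eqref{Wineq}, where for the moment $h\cd\pa_yW$ means ${\rm div}_y(hW)$. Now replace $z$ by $nz$, divide by $n^2$, and let $n\to\infty$. Since $h$ and $r$ grow linearly in $z$, we find $z\cd\pa_{yy}W\,z\ge0$ for all $z$. As $W$ is continuous, it is convex in $y$.

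(iv) If $y\in\dbV(t,x)$, take $\a^n$ from Lemma \ref{lem-regret}. Then $W(t,x,Y^{\a^n}_t)\le R(\a^n)\to0$, so $W(t,x,y)=0$. Conversely, suppose that the costs of $(\a^n,Z^n)$ from $(t,x,y)$ tend to $0$. The corresponding $Y^n$ and $Y^{\a^n}$ solve the same linear equation \eqref{BSDE}, and the difference of their terminal values tends to $0$ in $L^2$. Hence $Y^{\a^n}_t\to y$ and $\dbE\int_t^T|Z^n_s-Z^{\a^n}_s|^2ds\to0$. By \eqref{hreg} we get $R(\a^n)\to0$, and so $y\in\dbV(t,x)$.
\qed

\bigskip
\no{\bf Proof of Lemma \ref{lem-Jensen}.} Let the maximum point be the origin, and let $\tilde u:=u-u(0,0)-\frac\sigma2(t^2+|\zeta|^2)$. Fix a small $\d<1$, and put $Q:=[0,\d]\times\{|\zeta|\le\d\}$ and $\mu:=\sigma\d^2/8$. Then $\tilde u\le-4\mu$ at the points of $Q$ with $t=\d$ or $|\zeta|=\d$. Let $u_j$ be mollifications of $\tilde u$ at scales tending to $0$, with $|u_j-\tilde u|\le\mu/2$ on $Q$, and let
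\[
G_j:=\big\{(t,\zeta)\in Q:\ \pa_tu_j\le0,\ \pa_{\zeta\zeta}u_j\le0\big\}.
\]

Let $|c+2\mu|\le\mu/2$ and $|\pi|\le\mu/(2\d)$. The function $u_j-c-\pi\cd\zeta$ is positive at the origin, and it is negative where $t=\d$ or $|\zeta|=\d$. Consider the largest $t$ at which its maximum over $\zeta$ equals $0$. A maximizer at this time belongs to $G_j$, and there
\[
\big(u_j-\zeta\cd\pa_\zeta u_j,\ \pa_\zeta u_j\big)=(c,\pi).
\]
So the image of $G_j$ under the map on the left contains a fixed set of positive measure. The Jacobian of this map has absolute value $|\pa_tu_j\det\pa_{\zeta\zeta}u_j|$. It is bounded on $G_j$ uniformly in $j$, because $\pa_tu_j+\frac12\Delta_\zeta u_j$ is bounded from below. By the area formula, $\inf_j|G_j|>0$.

Therefore the set of points lying in infinitely many $G_j$ has positive measure. At almost every such point, $\pa_tu_j$ and $\pa_{\zeta\zeta}u_j$ converge to the densities of $\pa_t\tilde u$ and $\pa_{\zeta\zeta}\tilde u$, which are thus nonpositive. At these points $\pa_tu\le\sigma t\le\sigma$ and $\pa_{\zeta\zeta}u\le\sigma I$.
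\qed

\end{document}
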